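\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MD}{\hat\Pi_{\mathrm{MD}}}

\begin{document}
\title{Power Grid Reliability Estimation in Nearly Linear Time
via Structured Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wind and solar plants make power injections random, so an operator needs the probability $\Pi$ that some operating limit is exceeded. In the direct current model with Gaussian injections, $\Pi$ is the measure of a union of $J$ half-spaces in $\bR^n$. The adaptive importance sampler of Lukashevich and Maximov spends order $Jn$ operations per sample. After $N$ samples its variance is $V^*/N$ plus a lower-order term, and $V^*$ can be of order $\Pi^2J/\log J$. For the same work we construct an unbiased estimate with variance $\Pi^2\,\mathrm{polylog}(Jn)/(nN)$. The bound holds for every polytope, however rare the failure. Relative error $\delta$ then costs $(Jn+J/\delta^2)\,\mathrm{polylog}(Jn)$ operations, against $O(Jn/\delta^2)$ for the Karp--Luby--Madras algorithm. This is optimal up to logarithms when $n^{-1/2}\le\delta\le0.1$. A second estimate divides the variance of the adaptive sampler itself by $n/(4\log n)$ once $N\ge J\ge n$.
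\end{abstract}

\section{Introduction}

As weather-driven generation replaces dispatchable plants, the flows in a transmission network become harder to predict. A dispatch that respects all limits on average may still break one of them, and the probability $\Pi$ of this event has to be recomputed whenever the operating conditions change. It is usually small, so it must be estimated with a small \emph{relative} error $\delta$. In the standard linear model the data form a dense $J\times n$ matrix, where $J$ counts constraints and $n$ counts buses. Checking one scenario takes order $Jn$ operations.

One class of methods reduces the variance of a sample. The ALOE sampler \cite{owen,adler} conditions on the failure of a randomly chosen constraint, and $N$ samples give variance at most $(J-1)\Pi^2/N$. Lukashevich and Maximov \cite{lm} learn the probabilities of this choice by mirror descent. Their main result \cite[Theorem~5]{lm} is the bound
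\begin{equation}\label{eq:lm}
\bV(\MD)\le \frac{V^*}{N}+O\Big(\frac{\Pi\sqrt{\log J}}{\varepsilon N^{3/2}}\Big),
\end{equation}
where $V^*$ is the variance under the best weights and $\varepsilon\le1/J$ is a lower bound on the weights. Better learning cannot remove the first term, which may be almost linear in $J$ (Section~\ref{sec:comp}). Recent geometry-informed samplers \cite{wkt} draw instead on second-order tail asymptotics.

Another class reduces the price of a sample. The coverage algorithm of Karp, Luby and Madras \cite{klm} tests constraints in random order and stops early. It needs $O(J/\delta^2)$ tests, which is optimal for sets given as black boxes \cite{blnrw}. The resulting cost $O(Jn/\delta^2)$ is the best bound we know of that holds for all polytopes and all $\Pi$. Nested schemes \cite{ag,kahale} save work when a few coordinates carry most of the variance. Closest to our approach are Toeplitz Monte-Carlo \cite{dgm} and Fastfood \cite{fastfood}, which evaluate many dependent samples by fast transforms. They give no relative error guarantee for rare events. Moreover, dependence can inflate the variance of Toeplitz sampling by a factor of order $n$, which cancels the saving.

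We show that for Gaussian polytopes the saving can be kept, up to logarithms. For the work of $N$ samples we obtain an unbiased estimate with
\[
\bV(\hat\Pi)\le \frac{C\log^{14}(Jn)}{n}\cdot\frac{\Pi^2}{N},\qquad N\ge\log^9(Jn),
\]
where $C$ is an absolute constant. The method runs the coverage algorithm on $n$ low-dimensional slices of the failure set, all produced together by convolution. That random subspaces sample small sets well, because of hypercontractivity, is an idea of Klartag and Regev \cite{kr}. The main new step is a proof that our dependent slices are almost uncorrelated. A further reduction removes all dependence on $\Pi$.

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:est} develops the estimates and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:comp} compares it with earlier bounds, and Section~\ref{sec:concl} concludes.

\section{Background and Problem Setup}\label{sec:setup}

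In the direct current model, phase angles are linear in the injections $p\in\bR^n$. Limits on generation and on angle differences therefore form a system $Wp\le b$ of $J$ inequalities \cite{lm}. Let $p=\mu+\Sigma^{1/2}z$ with $z$ standard normal. We discard deterministic constraints and normalize the rows of $W\Sigma^{1/2}$. This gives a matrix $A$ with unit rows $a_j$ and thresholds $\tau_j\in\bR$, and the task is to estimate
\[
\Pi=\bP(z\in F),\qquad F=\bigcup_{j\le J}F_j,\qquad F_j=\{z: a_j^\top z>\tau_j\}.
\]
The input is $A$ and the thresholds, and nothing else is assumed about them. We count operations on real numbers. A uniform variate, an elementary function, and a normal, beta or chi distribution function or its inverse each cost one unit. We take $J\ge2$, and we pad $A$ with zero columns so that $n\ge4$ is a power of two. Table~\ref{tab:not} lists further notation. Note that $\bar\Phi(\tau)\le\Pi\le\bar\Pi\le J\bar\Phi(\tau)$.

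\begin{table}[h]
\centering
\caption{Notation.}\label{tab:not}
\begin{tabular}{l|l|l|l}
$\varphi$, $\bar\Phi$ & normal density and upper tail & $\ell$ & $\log(Jn)$\\
$\Pi_j$, $\bar\Pi$ & $\bar\Phi(\tau_j)$ and $\sum_j\Pi_j$ & $H$ & $\pm1$ Walsh--Hadamard matrix\\
$\tau$ & $\min_j\tau_j$ & $C$ & absolute constant, may vary
\end{tabular}
\end{table}

For positive weights $x$ summing to one, put $r_x=\sum_jx_j1_{F_j}/\Pi_j$. The mixture sampler draws $z$ with density $r_x$ relative to the normal law and returns $1/r_x(z)$. Its mean is $\Pi$, and its variance $V(x)=\bE[1_F/r_x]-\Pi^2$ is convex in $x$, with infimum $V^*$. ALOE takes $x_j=\Pi_j/\bar\Pi$. The estimate $\MD$ of \cite{lm} averages $N$ such values, with weights $x^1,\dots,x^N$ determined by earlier samples. Its errors are martingale differences, so
\begin{equation}\label{eq:mdvar}
\bV(\MD)=N^{-2}\sum_{t\le N}\bE V(x^t).
\end{equation}

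We use the following classical facts. Normal tails satisfy
\begin{equation}\label{eq:mills}
\varphi(y)\le(1+\max(y,0))\bar\Phi(y)\quad(y\in\bR),\qquad
\bar\Phi(y')\le e^{-(y'^2-y^2)/2}\bar\Phi(y)\quad(y'\ge y\ge0).
\end{equation}
Let $h_\alpha$, $\alpha\in\mathbb{N}_0^n$, be the orthonormal Hermite polynomials and $\hat f_\alpha=\bE[fh_\alpha]$. For standard normal vectors $z,z'$ with correlation $t$, the Hermite expansion and hypercontractivity \cite[Ch.~11]{od} give
\begin{equation}\label{eq:hyper}
\bE f(z)f(z')=\sum_\alpha t^{|\alpha|}\hat f_\alpha^2,\qquad
\bP(z\in E,\,z'\in E)\le\bP(z\in E)^{2/(1+|t|)}
\end{equation}
for $f\in L^2$ and Borel $E$. In one dimension, Mehler's formula on the diagonal reads
\begin{equation}\label{eq:mehler}
\sum_{d\ge0}t^dh_d(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)},\qquad 0\le t<1.
\end{equation}

\section{Failure Probability Estimation}\label{sec:est}

We will also need systems derived from $A$, so we start with a general one. Let $K$ have $J'\le J$ rows $v_j\in\bR^n$, possibly zero, and let $c\in\bR^{J'}$. Fix $L\ge2$ and set
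\[
E=\{z:v_j^\top z>c_j\text{ for some }j\},\qquad q=\bP(z\in E),\qquad
\tilde q=q+Je^{-L},\qquad k=\lceil L^2\rceil+4.
\]

\subsection{A Single Constraint Case}

Let $G$ be an $n\times k$ standard normal matrix and let $u$ be uniform on the unit sphere of $\bR^k$. For each $u$ the vector $Gu$ is standard normal. Hence the measure of the \emph{slice},
\[
Y(G)=\bP_u(Gu\in E),
\]
has mean $q$. On the slice, constraint $j$ fails on the spherical cap $\{u:(G^\top v_j)^\top u>c_j\}$. A coordinate of $u$ is an affine image of a beta variable. So, given $G^\top v_j$, it takes $O(k)$ operations to compute the measure $\pi_j$ of the cap, to sample from it, or to test membership in it.

\subsection{Multiple Constraints Case}

The next lemma combines the coverage algorithm \cite{klm} with Haldane's inverse binomial estimate \cite{haldane}.

\begin{lemma}\label{lem:cover}
Given $KG$, one can generate in expected time $O(J'k)$ a variable $Z$ with $\bE[Z\mid G]=Y(G)$ and $\bE[Z^2\mid G]\le2Y(G)^2$.
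\end{lemma}
\begin{proof}
Let $\bar\pi=\sum_j\pi_j$, and return $0$ if $\bar\pi=0$. A trial picks $j$ with probability $\pi_j/\bar\pi$, using an alias table, and draws $u$ from cap $j$. It then tests the caps in a lazily generated uniform order until one contains $u$. The trial succeeds if that cap is $j$.

Suppose $u$ lies in $S(u)$ caps. Then the success probability is $1/S(u)$, and the mean number of tests is $(J'+1)/(S(u)+1)\le J'/S(u)$. Since $u$ has density $S/\bar\pi$, a trial succeeds with probability $\theta=Y(G)/\bar\pi$ and makes at most $J'\theta$ tests on average.

Let the third success occur at trial $T$, and put $Z=2\bar\pi/(T-1)$. By Wald's identity the mean total number of tests is at most $3J'$. From $\bP(T=t)=\binom{t-1}{2}\theta^3(1-\theta)^{t-3}$ we get
\[
\bE\frac2{T-1}=\sum_{t\ge3}(t-2)\theta^3(1-\theta)^{t-3}=\theta,\qquad
\bE\frac4{(T-1)^2}\le\sum_{t\ge3}2\theta^3(1-\theta)^{t-3}=2\theta^2.\qedhere
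\]
\end{proof}

\subsection{Variance of a Slice}

Let $u,u'$ be independent and $\rho=u^\top u'$. Given $u,u'$, the vectors $Gu,Gu'$ have correlation $\rho$. The density of $\rho$ is at most $\sqrt k(1-t^2)^{(k-3)/2}$, and $L^2+4\le k\le3L^2$. Therefore, for $r\in\{0,1\}$,
\begin{equation}\label{eq:rho}
\bE\frac{|\rho|^re^{2L|\rho|}}{\sqrt{1-\rho^2}}
\le2\sqrt k\int_0^\infty t^re^{2Lt-L^2t^2/2}\,dt\le CL^{-r}.
\end{equation}
For $s\ge0$ and $0\le t\le1$ we also have
\begin{equation}\label{eq:power}
s^{2/(1+t)}\le(s+e^{-L})^{2-2t/(1+t)}\le e^{2Lt}(s+e^{-L})^2.
\end{equation}
Together with \eqref{eq:hyper}, these give
\begin{equation}\label{eq:second}
\bE Y(G)^2\le\bE\,q^{2/(1+|\rho|)}\le C\tilde q^{\,2}.
\end{equation}

We will show that most of this variance comes from the signs of the rows of $G$. The proof passes to the boundary of the polyhedron $E^c$. Suppose that $E^c$ has nonempty interior and that all $\|v_j\|_2=1$. The sets
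\[
\Gamma_j=\{z\in E^c: v_j^\top z=c_j,\ v_i^\top z<c_i\text{ for }i<j\}
\]
partition the boundary. Let $\sigma_j$ be surface measure on $\Gamma_j$ weighted by the normal density. Its mass is $s_j=\varphi(c_j)\gamma_j$, where $\gamma_j=\bP(c_jv_j+\xi\in\Gamma_j)$ and $\xi$ is standard normal on $v_j^\perp$. The first bound below follows Nazarov's argument, presented in \cite{kos}.

\begin{lemma}\label{lem:facet}
We have $\sum_j(s_j+e^{-L})\le3\sqrt L\,\tilde q$. For $0\le t<1$,
\[
\sum_\beta t^{|\beta|}\Big(\int h_\beta\,d\sigma_j\Big)^2\le\frac{e^{2Lt}}{\sqrt{1-t^2}}(s_j+e^{-L})^2.
\]
\end{lemma}
\begin{proof}
For $y\in\Gamma_j$ and $r>0$, the point $y+rv_j$ lies in $E$, and its nearest point in $E^c$ is $y$. Hence the prisms $\Gamma_j+(0,\infty)v_j$ are disjoint subsets of $E$, and $\sum_j\bar\Phi(c_j)\gamma_j\le q$. If $c_j\le\sqrt{2L}$, then $s_j\le(1+\sqrt{2L})\bar\Phi(c_j)\gamma_j$ by \eqref{eq:mills}. Otherwise $s_j\le e^{-L}$. Summing proves the first claim.

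In the second claim, the terms with $|\beta|=d$ add up to $t^d$ times the squared norm of the functional $\sigma_j$ on the $d$-th Hermite space. This does not depend on the orthonormal coordinates, so take $v_j$ as the first axis. Then $\sigma_j$ is a product measure and the sum factorizes. By \eqref{eq:mehler}, and by \eqref{eq:hyper} on $v_j^\perp$, it is at most
\[
\varphi(c_j)^2\frac{e^{tc_j^2/(1+t)}}{\sqrt{1-t^2}}\,\gamma_j^{2/(1+t)}
=\frac{(\sqrt{2\pi}\,s_j)^{2/(1+t)}}{2\pi\sqrt{1-t^2}}
\le\frac{s_j^{2/(1+t)}}{\sqrt{1-t^2}}.
\]
Now apply \eqref{eq:power}.
\end{proof}

Let $\bar Y(G)=\bE_DY(DG)$, where $D$ is a diagonal matrix of independent uniform signs.

\begin{theorem}\label{thm:sign}
If $\|v_j\|_\infty\le\kappa\|v_j\|_2$ for all $j$, then $\bV(\bar Y(G))\le C\kappa^2\tilde q^{\,2}$ for every threshold vector $c$.
\end{theorem}
\begin{proof}
If $E^c$ has empty interior, then $\bar Y=1$ almost surely. Otherwise we may drop the zero rows and normalize the others. Put $f=1_E$. Averaging over $D$ keeps exactly the Hermite terms whose indices are all even. Let $\mathcal A$ be the set of such nonzero multi-indices. By \eqref{eq:hyper},
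\[
\bV(\bar Y(G))=\bE\sum_{\alpha\in\mathcal A}|\rho|^{|\alpha|}\hat f_\alpha^2.
\]
For $\alpha\in\mathcal A$, let $i$ be the first index with $\alpha_i>0$, and obtain $\beta$ by lowering $\alpha_i$ by one. The map $\alpha\mapsto\beta$ is injective, because $\beta_i$ is the only odd entry of $\beta$.

Let $\varphi_n$ be the normal density on $\bR^n$. Then $\sqrt{\alpha_i}\,h_\alpha\varphi_n=-\partial_i(h_\beta\varphi_n)$, and this function has integral zero over $\bR^n$. The divergence theorem gives
\[
\sqrt{\alpha_i}\,\hat f_\alpha=\int_{E^c}\partial_i(h_\beta\varphi_n)\,dz=\sum_jv_{ji}\int h_\beta\,d\sigma_j.
\]
Thus $|\hat f_\alpha|\le\kappa\sum_j|\int h_\beta\,d\sigma_j|$. By injectivity, Minkowski's inequality and Lemma~\ref{lem:facet},
\[
\sum_{\alpha\in\mathcal A}t^{|\alpha|}\hat f_\alpha^2
\le\kappa^2t\bigg(\sum_j\Big[\sum_\beta t^{|\beta|}\Big(\int h_\beta\,d\sigma_j\Big)^2\Big]^{1/2}\bigg)^2
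\le9\kappa^2L\,\tilde q^{\,2}\frac{te^{2Lt}}{\sqrt{1-t^2}}.
\]
Set $t=|\rho|$ and use \eqref{eq:rho} with $r=1$.
\end{proof}

\subsection{Numerical Method}

Algorithm~\ref{alg:batch} first makes $\kappa$ small by the randomized Hadamard transform of Ailon and Chazelle \cite{ac}. It then builds $n$ slices from sliding windows of one Gaussian sequence, as \cite{dgm} does for points. Added signs give the pairwise independence familiar from convolution hashing \cite{mnt}. Slice $t$ may have its own thresholds $c^t$, and we write $q_t,\tilde q_t,Y_t$ for the corresponding quantities.

\begin{algorithm}[H]
\caption{A batch of $n$ slice estimates}\label{alg:batch}
\begin{algorithmic}[1]
\REQUIRE Matrix $K$, threshold vectors $c^1,\dots,c^n$, parameter $L$.
\STATE Draw sign matrices $D$ until each row $v$ of $KDH/\sqrt n$ satisfies $\|v\|_\infty^2\le2\log(4Jn)\|v\|_2^2/n$. Replace $K$ by this matrix.
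\STATE Draw independent signs $\epsilon_1,\dots,\epsilon_n$ and standard normal $g_2,\dots,g_{2n}\in\bR^k$. Let row $i$ of $G_t$ be $\epsilon_ig_{i+t}^\top$.
\STATE Compute $KG_1,\dots,KG_n$ by fast convolution.
\STATE For each $t$, independently obtain $Z_t$ from $KG_t$ and $c^t$ by Lemma~\ref{lem:cover}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
Algorithm~\ref{alg:batch} takes expected time $O(J'nL^2\ell)$. It gives $\bE Z_t=q_t$ and, for all real $\lambda_1,\dots,\lambda_n$,
\[
\bV\Big(\frac1n\sum_t\lambda_tZ_t\Big)\le\frac{C\ell}{n^2}\sum_t\lambda_t^2\tilde q_t^{\,2}.
\]
\end{theorem}
\begin{proof}
An attempt in Step 1 costs $O(J'n\log n)$. It succeeds with probability at least $1/2$, by Hoeffding's inequality and a union bound. Step 3 consists of $J'k$ convolutions of length $O(n)$, and Step 4 has expected cost $O(nJ'k)$. This proves the time bound.

Condition on Step 1. It is an orthogonal change of variables, so it preserves every $q_t$. Each $G_t$ is standard normal. Hence $\bE Z_t=q_t$ and $\bV(Z_t)\le C\tilde q_t^{\,2}$, by Lemma~\ref{lem:cover} and \eqref{eq:second}.

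Fix $s\ne t$. Replacing each $g_m$ by $\epsilon'_mg_m$, with fresh signs $\epsilon'_m$, does not change the joint law. Row $i$ of $G_s$ then carries the sign $\epsilon_i\epsilon'_{i+s}$, and row $i$ of $G_t$ carries $\epsilon_i\epsilon'_{i+t}$. View these $2n$ products as edges of a graph whose vertices are the signs. The vertex $\epsilon_i$ links $\epsilon'_{i+s}$ to $\epsilon'_{i+t}$, and these indices always differ by $t-s$. So the graph is a union of disjoint paths, and the $2n$ products are independent uniform signs.

Given all $g_m$, the variables $Z_s$ and $Z_t$ are therefore independent. Their conditional means are $\bar Y_s(G'_s)$ and $\bar Y_t(G'_t)$, where $G'_t$ has rows $g_{i+t}^\top$. Cauchy--Schwarz and Theorem~\ref{thm:sign} give
\[
|\mathrm{Cov}(Z_s,Z_t)|\le C\ell\,\tilde q_s\tilde q_t/n.
\]
Sum over all pairs and use $(\sum_t|\lambda_t|\tilde q_t)^2\le n\sum_t\lambda_t^2\tilde q_t^{\,2}$.
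\end{proof}

A direct use of Theorem~\ref{thm:batch} needs $L\ge\log(J/\Pi)$. To avoid this dependence on $\Pi$, we use the fact that very rare constraints seldom fail together unless their normals are close, as in Pickands' double-sum method \cite{pickands}. We group close normals by a random projection and a shifted grid \cite{diim}. Conditioning on one direction in each group then removes the rarity.

\begin{theorem}\label{thm:round}
There are unbiased estimates of $\Pi$ with
\begin{itemize}
\item[(i)] expected cost $O(Jn\ell\log^2(J/\Pi))$ and variance at most $C\ell\,\Pi^2/n$;
\item[(ii)] expected cost $O(Jn\ell^9)$ and variance at most $C\ell^5\Pi^2/n$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), apply Theorem~\ref{thm:batch} to $K=A$ with the original thresholds, $\lambda_t=1$ and $L=2+\log(J/\bar\Phi(\tau))$. Then $\tilde q_t\le2\Pi$ and $L=O(\log(J/\Pi))$.

For (ii), put $d=\lceil20\ell\rceil$, $R=40\ell$ and $\Delta=dR=\Theta(\ell^2)$. If $\tau<\Delta$, then $\log(J/\Pi)=O(\ell^4)$ and (i) suffices. So assume $\tau\ge\Delta$, and let
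\[
I=[\tau-\Delta^2/\tau,\ \tau+\Delta^2/\tau]\subset[0,2\tau].
\]
For an index set $\cB$ write $F(\cB)=\bigcup_{j\in\cB}F_j$ and $\Pi(\cB)=\bP(z\in F(\cB))$.

\emph{Step 1: grouping.} Draw a standard normal $\Omega\in\bR^{d\times n}$ and set $w_j=\tau\Omega a_j$. Call $\Omega$ \emph{good} if, for all $i,j$,
\[
\tau\|a_i-a_j\|_2\le\|w_i-w_j\|_\infty\le5\sqrt\ell\,\tau\|a_i-a_j\|_2.
\]
A given pair fails with probability at most $0.7^d+2de^{-25\ell/2}\le2e^{-7\ell}$. So $\Omega$ is good with probability at least $1-e^{-5\ell}$.

Tile $\bR^d$ by cubes of side $\Delta$ with a uniform random shift, and order them lexicographically. For each cube $Q$ containing some $w_j$, let $\cC_Q=\{j:w_j\in Q\}$, and let $a_Q$ be the normal of its first member. Let $\cN_Q$ consist of those $j$ for which $w_j$ lies in an earlier cube, within sup-distance $R$ of $Q$.

The mean number of cubes within sup-distance $rR$ of a fixed point is
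\begin{equation}\label{eq:cubes}
(1+2r/d)^d\le e^{2r}.
\end{equation}
Hence $\bE\sum_Q|\cC_Q\cup\cN_Q|\le e^2J$. The projection costs $O(Jn\ell)$, and sorting and searching produce the lists in expected time $O(J\ell^2)$. Define
\begin{equation}\label{eq:surr}
\tilde f(z)=\sum_Q1[a_Q^\top z\in I]\,\big(1_{F(\cC_Q\cup\cN_Q)}(z)-1_{F(\cN_Q)}(z)\big).
\end{equation}
Each term is $0$ or $1$, and it can be $1$ only if a constraint in $\cC_Q$ is violated. Thus $0\le\tilde f\le S$, where $S(z)$ counts the violated constraints.

\emph{Step 2: $\tilde f$ is close to $1_F$.} Let $\Omega$ be good, and suppose $z\in F$ has two properties:
\begin{itemize}
\item[(P1)] $\tau\|a_i-a_j\|_2\le8\sqrt\ell$ for all violated $i,j$;
\item[(P2)] $a_Q^\top z\in I$ whenever $\cC_Q$ contains a violated index.
\end{itemize}
Then the violated points $w_j$ are within sup-distance $R$ of each other. The first cube containing one of them contributes $1$ to \eqref{eq:surr}. Every later such cube has a violated index in $\cN_Q$ and contributes $0$. So $\tilde f(z)=1$.

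On $F_i\cap F_j$ we have $(a_i+a_j)^\top z>2\tau$. Since $\|a_i+a_j\|_2^2=4-\|a_i-a_j\|_2^2$, inequality \eqref{eq:mills} gives
\begin{equation}\label{eq:pair}
\bP(F_i\cap F_j)\le\bar\Phi(\tau)\,e^{-\tau^2\|a_i-a_j\|_2^2/8}.
\end{equation}
So (P1) fails on a set of measure at most $J^2\Pi e^{-8\ell}\le\Pi e^{-6\ell}$.

For $j\in\cC_Q$, goodness gives $\|a_j-a_Q\|_2\le\Delta/\tau$. Write $a_Q^\top z=\eta\,a_j^\top z+\sqrt{1-\eta^2}\,\xi$, with $\xi$ standard normal and independent of $a_j^\top z$. Here $\eta\ge1-\Delta^2/(2\tau^2)>0$ and $\sqrt{1-\eta^2}\le\Delta/\tau$. On $F_j$, the value $a_Q^\top z$ can fall below $I$ only if $\xi<-\Delta/2$. The probability that it lies above $I$ is at most $\Pi e^{-\Delta^2}$. So (P2) fails on a set of measure at most $2J\Pi e^{-\Delta^2/8}\le\Pi e^{-6\ell}$. Averaging also over $\Omega$ and the shift,
\[
\bP(z\in F,\ \tilde f(z)\ne1)\le2\Pi e^{-5\ell}.
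\]

Draw one ALOE sample $z'$ and put $Z_0=\bar\Pi(1-\tilde f(z'))/S(z')$. Its expected cost is $O(Jn)$. Given the grouping, its mean is $\Pi-\bE_z\tilde f(z)$. Since $|1-\tilde f|\le S\le J$ on $F$,
\[
\bE Z_0^2=\bar\Pi\,\bE\big[1_F(1-\tilde f)^2/S\big]\le2J^2\Pi^2e^{-5\ell}\le2\Pi^2/n.
\]

\emph{Step 3: one group.} By \eqref{eq:surr}, $\bE_z\tilde f(z)$ is a signed sum of at most $2J$ numbers $\bP(z\in F(\cB),\,a^\top z\in I)$. Here $a=a_Q$, and $\cB$ is $\cC_Q\cup\cN_Q$ or $\cN_Q$. Empty families are skipped. Each number equals $\int_I\varphi(y)q(y)\,dy$, where $q(y)$ is the failure probability of the system
\[
v_j=a_j-(a_j^\top a)a,\qquad c_j(y)=\tau_j-(a_j^\top a)y,\qquad j\in\cB.
\]
Only the thresholds depend on $y$. Draw $y_1,\dots,y_n$ independently and uniformly from $I$. Run Algorithm~\ref{alg:batch} with $c^t=c(y_t)$ and $L=3\Delta^2$. With $\lambda(y)=2\Delta^2\varphi(y)/\tau$, the average $n^{-1}\sum_t\lambda(y_t)Z_t$ is unbiased for the integral.

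Let $\xi\perp a$ and $y\ge0$. If $ya+\xi\in F(\cB)$, then $y'a+\xi\in F(\cB)$ either for all $y'\ge y$ or for all $y'\le y$. Both rays have probability at least $\bar\Phi(y)$, so $q(y)\bar\Phi(y)\le\Pi(\cB)\le\Pi$. On $I$ we also have $\varphi(y)\le e^{\Delta^2}\varphi(\tau)$. By \eqref{eq:mills}, for $y\in I$,
\[
\lambda(y)q(y)\le6\Delta^2\Pi,\qquad
\lambda(y)Je^{-L}\le4\Delta^2e^{-2\Delta^2}J\,\Pi\le\Pi/J.
\]
Moreover $\bE_y[\lambda q]\le\Pi(\cB)$. By Theorem~\ref{thm:batch} and the law of total variance, the variance of the average is at most
\begin{equation}\label{eq:group}
\frac{C\ell}{n}\bE_y\big[\lambda^2(q+Je^{-L})^2\big]
\le\frac{C\ell}{n}\big(\Delta^2\Pi\,\Pi(\cB)+\Pi^2/J^2\big).
\end{equation}

\emph{Step 4: summation.} Use independent randomness for the families and for $Z_0$, and return the signed sum plus $Z_0$. This is unbiased for every grouping, so its variance is the mean of the conditional variances.

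Fix $\Omega$ and $z\in F$, and count the cubes $Q$ with $z\in F(\cC_Q\cup\cN_Q)$. Each lies within $R$ of a violated $w_j$. By \eqref{eq:cubes}, the mean count over the shift is at most $e^2J$. If $\Omega$ is good and (P1) holds, all these cubes lie within $2R$ of one point, and the mean count is at most $e^4$. Therefore
\[
\bE\sum_\cB\Pi(\cB)\le2\big(e^4\Pi+2e^2J\,\Pi e^{-5\ell}\big)\le C\,\Pi.
\]
Summing \eqref{eq:group} and adding $\bE Z_0^2$ gives variance at most $C\ell\Delta^2\Pi^2/n\le C\ell^5\Pi^2/n$. The expected cost is $O(nL^2\ell\;\bE\sum_\cB|\cB|)=O(Jn\ell^9)$.
\end{proof}

\subsection{Adaptive Weights and the Main Bound}

When $V^*$ is much smaller than $\Pi^2$, it pays to keep the mixture sampler and accelerate it. We do so with a variant of the Fastfood vectors \cite{fastfood} under a random rotation, in the spirit of De\'ak's orthonormal sampling \cite{deak}.

\begin{theorem}\label{thm:mix}
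Let $n\le J$, let $x$ be positive weights, and let $M\ge1$ be an integer. In $O(J^2n+MJn\log n)$ operations one can compute an unbiased estimate of $\Pi$ with variance at most $4V(x)/(nM)$.
\end{theorem}
\begin{proof}
Draw a Haar orthogonal matrix $U$, and compute $AU$ and $AA^\top$. We average $M$ rounds, independent given $U$.

A round draws a standard normal $g\in\bR^n$. Let $\theta_1,\dots,\theta_n$ be the columns of $U\,\mathrm{diag}(g)H/\|g\|_2$. Given $U$, each is uniform on the sphere. All the vectors $A\theta_t$ together cost $O(Jn\log n)$. Independently for each $t$, multiply $\theta_t$ by a random sign and a $\chi_n$ variable to get a standard normal $z$. Draw $j$ with probability $x_j$, and draw a standard normal $y$ conditioned on $y>\tau_j$. Then $z'=z+(y-a_j^\top z)a_j$ has the mixture law. Using $AA^\top$, we get $Az'$ and $X_t=1/r_x(z')$ in $O(J)$ operations. The round returns $n^{-1}\sum_tX_t$.

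Given $U$, each $X_t$ has mean $\Pi$ and variance $V(x)$. In particular, distinct rounds are uncorrelated. The function $\psi(\theta)=\bE[X_t\mid\theta_t=\theta]-\Pi$ is even, has mean zero, and satisfies $\|\psi\|_{L^2}^2\le V(x)$. Its spherical harmonic components $\psi_d$ therefore vanish for $d<2$.

Fix $s\ne t$. Given $g$, the pair $(\theta_s,\theta_t)$ is uniform among pairs with inner product $\varrho=\theta_s^\top\theta_t$. The Funk--Hecke formula and Laplace's integral for the normalized Gegenbauer polynomials \cite[Ch.~2]{ah} give
\[
\bE[\psi(\theta_s)\psi(\theta_t)\mid g]=\sum_{d\ge2}P_d(\varrho)\|\psi_d\|_{L^2}^2,\qquad
P_d(\varrho)=\bE_\zeta\big(\varrho+\mathrm i\sqrt{1-\varrho^2}\,\zeta\big)^d,
\]
where $\zeta$ is a coordinate of a uniform unit vector in $\bR^{n-1}$. The base of the power has modulus at most one, so $|P_d(\varrho)|\le\varrho^2+1/(n-1)$ for $d\ge2$.

Two columns of $H$ agree in exactly $n/2$ places. Hence $(1+\varrho)/2$ is $\mathrm{Beta}(n/4,n/4)$, and $\bE\varrho^2=2/(n+2)$. Given the directions, $X_s$ and $X_t$ are independent, so $\mathrm{Cov}(X_s,X_t)\le3V(x)/(n-1)$. A round thus has variance at most $4V(x)/n$.
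\end{proof}

We can now state the main result. Recall that $N$ samples of \cite{lm} cost order $NJn$ operations.

\begin{theorem}\label{thm:main}
For every $A$ and all thresholds, each bound below is attained by an unbiased estimate of $\Pi$ whose expected cost, including preprocessing, is $O(NJn)$.
\begin{itemize}
\item[(a)] If $N\ge\ell^9$, then
\[
\bV(\hat\Pi)\le\frac{C\ell^{14}}{n}\cdot\frac{\Pi^2}{N}.
\]
If $N\ge\ell\log^2(J/\Pi)$, the bound holds with $\ell^2\log^2(J/\Pi)$ in place of $\ell^{14}$.
\item[(b)] If $N\ge J\ge n$, and $\MD$ is the estimate of \cite{lm} after $N$ samples, then
\[
\bV(\hat\Pi)\le\frac{4\log n}{n}\,\bV(\MD).
\]
\end{itemize}
Relative root mean squared error $\delta$ is attained in $O(Jn\ell^9+J\ell^{14}/\delta^2)$ expected operations.
\end{theorem}
\begin{proof}
For (a), average $\lceil N/\ell^9\rceil$ independent copies of the estimate in Theorem~\ref{thm:round}(ii). For its second form, average $\lceil N/(\ell L^2)\rceil$ copies of the estimate in Theorem~\ref{thm:round}(i), with the $L$ used there. For the last claim, take $\lceil C\ell^5/(n\delta^2)\rceil$ copies of estimate (ii).

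For (b), run the method of \cite{lm} for $N$ steps and let $\bar x=N^{-1}\sum_tx^t$. Convexity and \eqref{eq:mdvar} give $\bE V(\bar x)\le N\,\bV(\MD)$. Apply Theorem~\ref{thm:mix} to $\bar x$, with fresh randomness and $M=\lceil N/\log n\rceil$.
\end{proof}

Suppose $J\ge n$, as in a grid. Then Theorem~\ref{thm:main} multiplies the whole right side of \eqref{eq:lm} by $O(\ell^{14}/n)$, for every instance and every $N\ge\ell^9$. For $N\ge J$ this follows from (b). For $N<J$ it follows from (a), since $\varepsilon\le1/J$ gives $\Pi^2/N\le\Pi/(\varepsilon N^{3/2})$. Part (a) gains a further factor of $V^*/\Pi^2$ when that ratio is large.

\section{Comparative Study}\label{sec:comp}

\subsection{Algorithms and costs}

The comparison here is analytical, and we report no numerical experiments. Table~\ref{tab:cost} lists the costs. Evaluating blocks of $n$ independent mixture samples by fast matrix multiplication, with exponent $\omega$, would save a factor of about $n^{3-\omega}$. That matches part (b) only if $\omega=2$, and it leaves $V^*$ in place.

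\begin{table}[h]
\centering
\caption{Operations for relative error $\delta$.}\label{tab:cost}
\begin{tabular}{l|l}
ALOE \cite{owen} & $O(J^2n/\delta^2)$\\
Mirror descent \cite{lm} & $\Omega(Jn\,V^*/(\Pi^2\delta^2))$\\
Coverage algorithm \cite{klm} & $O(Jn/\delta^2)$\\
Theorem~\ref{thm:main} & $(Jn+J/\delta^2)\,\mathrm{polylog}(Jn)$
\end{tabular}
\end{table}

All entries treat $A$ as dense. If the network and the covariance allow a product with $A$ in time close to $J$, the factor $n$ disappears from the first two rows. The remaining gain over mixture sampling is that $V^*$ is replaced by $\Pi^2\,\mathrm{polylog}(Jn)$.

\subsection{Test cases}

\paragraph{A common source of fluctuations} Let $J$ be large, define $m$ by $\bar\Phi(m)=1/J$, and take $F_j=\{z_0+z_j/m>0\}$ in $\bR^{J+1}$. By symmetry and convexity, uniform weights are optimal. Thus
\[
V^*+\Pi^2=\tfrac J2\,\bE[1_F/S]\ge\tfrac J2\,\bP(S=1).
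\]
Given $z_0=-s$ with $1\le s\le1+m^{-2}$, the count $S$ is binomial with success probability $\bar\Phi(ms)=\Theta(1/J)$, by \eqref{eq:mills}. Hence $\bP(S=1)=\Omega(m^{-2})=\Omega(1/\log J)$, and $V^*=\Omega(\Pi^2J/\log J)$. By \eqref{eq:mdvar}, no rule for learning the weights has variance below $V^*/N$. On this polytope, part (a) gains a factor $Jn$ up to logarithms.

\paragraph{One hidden entry} Let every entry of $A$ equal $n^{-1/2}$, with a common threshold $\tau$. By \eqref{eq:pair}, changing the sign of any one entry multiplies $\Pi$ by a factor that tends to $2$ as $\tau\to\infty$. Suppose an algorithm has relative root mean squared error at most $0.1$ on all inputs. For large $\tau$, Chebyshev's inequality shows that its output exceeds $1.5\,\bar\Phi(\tau)$ with probability at most $0.04$ before the change, and at least $0.8$ after it. So on the unchanged input it reads each entry with probability at least $3/4$. Its expected cost is therefore $\Omega(Jn)$, and the running time in Theorem~\ref{thm:main} is optimal up to logarithms for $n^{-1/2}\le\delta\le0.1$.

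\section{Conclusion}\label{sec:concl}

Under Gaussian injections, the failure probability of a direct current grid can be estimated without bias, to relative error $n^{-1/2}$, in about the time needed to read the constraint matrix. The guarantee does not depend on how rare the failure is or on how the constraints overlap. The logarithmic factors are large, so we make no claim about speed on grids of current size. We do not know whether the term $J/\delta^2$ is necessary at higher accuracy.

\end{document}
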